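# A SHORT PROOF OF THE COLLAPSIBILITY THEOREM FOR GRAPHICAL INTERACTION MODELS

Claude

*Autonomous unpublished manuscript*

Frydenberg (1990) proved that collapsibility of a graphical interaction model for discrete and continuous variables is equivalent to a condition on the graph and to four statistical properties. An elementary, self-contained proof of all the equivalences is given. As in the original, the graph is finite and each discrete variable has finitely many levels, at least two. Sufficiency of the graph condition comes from one integration, and necessity from one explicit distribution built from a Gaussian random walk.

*Key words and phrases.* CG-distribution, chain model, collapsibility, cut, graphical model, maximum likelihood.

**0. Introduction.** When only some of the variables in a graphical model are of interest, it is tempting to delete the others from both the data and the graph. The model is called collapsible if the smaller graph describes exactly the marginal distributions of the original model. Graph criteria for this were found by Asmussen and Edwards (1983) for contingency tables and by Porteous (1985) for Gaussian variables. For the mixed models of Lauritzen and Wermuth (1989) the answer is Theorem 5.4 of Frydenberg (1990), which also characterizes collapsibility through conditional independence, chain models, cuts and maximum likelihood estimates.

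Later work has treated conditional models [Didelez and Edwards (2004), Liu and Guo (2013)] and the search for minimal sets onto which a model collapses [Wang, Guo and He (2011), Heng, He, Sun and Guo (2025)]. The only complete proof of the six-way equivalence known to me is the original one. It draws on four outside results: the Pearl–Paz theorem on Markov properties, a separation lemma of Asmussen and Edwards, identifiability of finite Gaussian mixtures, and consistency of maximum likelihood in regular exponential families. It also needs an induction over bivariate marginals to establish Markov perfectness, a case analysis of the independences in the chain model, and a closure theorem for weak limits.

The proof below has two main steps.

1. The log-densities of the model are the normalized members of a vector space. Under the graph condition the conditional log-densities lie in the same space. Marginal and conditional densities can then be separated and recombined by subtraction and addition.
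2. If the graph condition fails, a single distribution supplies the counterexamples. Its cell probabilities are rational, which makes it exactly the maximum likelihood estimate for a finite sample. No asymptotic argument is needed.

We take for granted only the factorization criterion for conditional independence, Gaussian integrals, uniqueness of moment generating functions and Jensen's inequality.

Several devices are borrowed. The substitution operators of Section 2 go back to Hammersley and Clifford (1971); see also Besag (1974). Integrating out a component with complete boundary is familiar from Asmussen and Edwards (1983) and Frydenberg and Lauritzen (1989). From Frydenberg (1990) come the use of a symmetric distribution with interactions along one path, the extension of a marginal by independent coordinates, and the passage from a cut to the estimates. The series expansion in Lemma 4.1 is the standard proof of the first inequality of Griffiths (1967); see Ginibre (1970). Lemma 4.2 is the usual matching of moments in an exponential family. What is added here is the linear treatment of the chain model and a choice of path distribution that serves for all the converse implications at once.

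Section 1 fixes the notation and Section 2 describes the vector space. Sections 3 and 4 contain the two main steps, and the theorem is stated and proved in Section 5.

**1. Preliminaries and notation.** Let $G=(V,E)$ be a finite undirected graph whose vertices are divided into a discrete set $\Delta$ and a continuous set $\Gamma$. Either may be empty. The variable $X_\gamma$ is real for $\gamma\in\Gamma$, and $X_\delta$ has $k_\delta\ge2$ levels for $\delta\in\Delta$. The names of the levels are immaterial, and we take them to be
$$-(k_\delta-1),\ -(k_\delta-3),\ \dots,\ k_\delta-1,$$
a set of integers symmetric about $0$. Points of the joint state space $\mathscr X$ are written $x=(i,y)$, where $i=x_\Delta$ is the *cell* and $y=x_\Gamma$. Integration over a discrete coordinate means summation. All densities below are positive and are taken in their continuous versions.

A function on $\mathscr X$ is *quadratic* if, for each $i$, it is a polynomial in $y$ of degree at most two. A *CG-density* is a density with quadratic logarithm,
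$$\log p(i,y)=g(i)+h(i)'y-\tfrac12y'K(i)y,$$
where integrability forces the symmetric matrices $K(i)$ to be positive definite. Under such a density $X_\Gamma$ is Gaussian given the cell. We write $p^0$ for the CG-density with independent coordinates, uniform for the discrete ones and standard Gaussian for the continuous ones.

The notation $S\perp T\mid C$ stands for conditional independence of $X_S$ and $X_T$ given $X_C$. A set $C$ *separates* $S$ and $T$ if it meets every path between them. The *graphical interaction model* $\mathscr M(G)$ consists of the CG-distributions for which every such separation implies $S\perp T\mid C$. We identify distributions with their densities, and append $[\mathscr M(G)]$ to an independence that holds throughout the model.

Fix $A\subset V$ and put $B=V\setminus A$. Let $G_A$ be the subgraph induced on $A$, let $p_A$ be the marginal density of $X_A$, and let $p^A=p/p_A$. As $p$ ranges over $\mathscr M(G)$, these densities form classes $\mathscr M(G)_A$ and $\mathscr M(G)^A$. The model is *collapsible* onto $A$ if $\mathscr M(G)_A=\mathscr M(G_A)$. The variable $X_A$ is a *cut* [Barndorff-Nielsen (1978)] if $mr\in\mathscr M(G)$ for all $m\in\mathscr M(G)_A$ and $r\in\mathscr M(G)^A$. Given a finite sample of points in $\mathscr X$, we write $\hat P$ for the maximum likelihood estimate in $\mathscr M(G)$, and $\hat P_{[A]}$ for the estimate in $\mathscr M(G_A)$ computed from the $A$-coordinates.

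The *boundary* $\mathrm{bd}(S)$ consists of the vertices outside $S$ with a neighbour in $S$, and $\mathrm{cl}(S)=S\cup\mathrm{bd}(S)$. Let $B_1,\dots,B_k$ be the connected components of $G_B$, so that $\mathrm{bd}(B_t)\subset A$. The set $B$ is a *simplicial collection* if each $\mathrm{bd}(B_t)$ is complete, that is, has pairwise adjacent vertices. It is a *strong collection* if, for each $t$, either $B_t\subset\Gamma$ or $\mathrm{bd}(B_t)\subset\Delta$.

**2. The log-densities of $\mathscr M(G)$.** We first express the Markov property by linear equations. Choose $x^*\in\mathscr X$ with $x^*_\Gamma=0$, and for $S\subset V$ set
$$(R_Sf)(x)=f(x^*_S,x_{V\setminus S}),\qquad D_Sf=f-R_Sf.$$
These linear operators commute and send quadratic functions to quadratic functions. The equation $D_Sf=0$ says that $f$ does not depend on $x_S$. If $S=S_1\cup\dots\cup S_l$, telescoping gives
$$D_S=\sum_{j=1}^l R_{S_1\cup\dots\cup S_{j-1}}D_{S_j}.\tag{2.1}$$
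Splitting two sets $S$ and $T$ into single vertices, we obtain
$$D_\alpha D_\beta f=0\ \text{ for all }\alpha\in S,\ \beta\in T\quad\Longrightarrow\quad D_SD_Tf=0.\tag{2.2}$$

For a positive continuous density $p$ and disjoint $S$ and $T$, the factorization criterion takes the form
$$S\perp T\mid V\setminus(S\cup T)\quad\Longleftrightarrow\quad D_SD_T\log p=0.\tag{2.3}$$
Indeed, the right side says that $p=(R_Sp)(R_Tp)/R_{S\cup T}p$, which is a factorization of the required kind. Conversely, write the coordinates in $S$, $T$ and the remainder as $u$, $v$ and $z$. Conditional independence gives $p(u,v,z)p(u',v',z)=p(u',v,z)p(u,v',z)$ almost everywhere, hence everywhere by continuity. Now take $(u',v')=(x^*_S,x^*_T)$.

Let $\mathscr L$ be the vector space of quadratic functions $f$ such that $D_\alpha D_\beta f=0$ for every pair of distinct nonadjacent vertices $\alpha,\beta$. Functions of some of the coordinates are regarded as functions on $\mathscr X$.

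LEMMA 2.1. *A density $p$ for $X$ belongs to $\mathscr M(G)$ if and only if $\log p\in\mathscr L$. A density $m$ for $X_A$ belongs to $\mathscr M(G_A)$ if and only if $\log m\in\mathscr L$.*

PROOF. Two nonadjacent vertices are separated by the remaining ones, so $p\in\mathscr M(G)$ implies $\log p\in\mathscr L$ by (2.3). Conversely, let $\log p\in\mathscr L$ and let $C$ separate $A_1$ and $A_2$. Let $S$ be the union of the components of $G_{V\setminus C}$ that meet $A_1$, and let $T$ be the union of the others. No edge joins $S$ to $T$, so (2.2) and (2.3) give $S\perp T\mid C$. Since $A_1\subset S\cup C$ and $A_2\subset T\cup C$, we have $A_1\perp A_2\mid C$.

The second assertion is the first applied to $G_A$, because $D_\beta\log m=0$ automatically for $\beta\in B$. □

Since $\log p^0_B\in\mathscr L$, the lemma gives
$$m\in\mathscr M(G_A)\quad\Longleftrightarrow\quad m\,p^0_B\in\mathscr M(G).\tag{2.4}$$
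It also shows that maximum likelihood estimates are unique when they exist: the normalized geometric mean of two different maximizers would lie in the model and have larger likelihood.

**3. The conditional distributions.** The *graphical chain model* with blocks $A$ and $B$, in that order, will be denoted by $\mathscr M(G;A,B)$. By definition it consists of the densities $p=m\,q^A$, where $m$ and $q$ are CG-densities for $X_A$ and $X$, such that every nonadjacent pair $\alpha,\beta$ satisfies
$$\alpha\perp\beta\mid A\setminus\{\alpha,\beta\}\ \text{ if }\alpha,\beta\in A,\qquad \alpha\perp\beta\mid V\setminus\{\alpha,\beta\}\ \text{ otherwise.}$$
By (2.3) and Lemma 2.1, the first group of conditions says that $m\in\mathscr M(G_A)$. As $\log p-\log q$ depends only on $x_A$, the second group says that
$$D_\alpha D_\beta\log q=0\quad\text{for all nonadjacent pairs }\alpha,\beta\text{ that meet }B.\tag{3.1}$$
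Let $\mathscr C$ be the class of conditional densities $q^A$ of CG-densities satisfying (3.1). Then, for every $A$,
$$\mathscr M(G;A,B)=\{mr:\ m\in\mathscr M(G_A),\ r\in\mathscr C\},\qquad p^0_B\in\mathscr M(G)^A\subset\mathscr C.\tag{3.2}$$

LEMMA 3.1. *If $B$ is a strong and simplicial collection, then $\log r\in\mathscr L$ for every $r\in\mathscr C$.*

PROOF. Let $r=q^A$ with $q$ as in (3.1), and put $f=\log q$ and $f_t=D_{B_t}f$. By (2.2), applied to $B_t$ and $V\setminus\mathrm{cl}(B_t)$, the function $f_t$ depends only on $x_{\mathrm{cl}(B_t)}$. In particular it involves no other component of $B$, so (2.1) gives $f=R_Bf+\sum_tf_t$. The first term depends only on $x_A$ and cancels on conditioning. Hence
$$\log r=\sum_t(f_t-\log Z_t),\qquad Z_t=\int e^{f_t}\,dx_{B_t},$$
where $Z_t$ depends only on $x_{\mathrm{bd}(B_t)}$ and is finite because $q_A$ is. We show that $f_t$ and $\log Z_t$ belong to $\mathscr L$.

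Let $\alpha,\beta$ be nonadjacent. Since $\mathrm{bd}(B_t)$ is complete, one of them, say $\alpha$, lies outside it, and so $D_\alpha\log Z_t=0$. If $\alpha\notin B_t$, then also $D_\alpha f_t=0$. If $\alpha\in B_t$, then $D_\alpha D_\beta f_t=D_{B_t}D_\alpha D_\beta f=0$ by (3.1).

As $f_t$ is quadratic, it remains to see that $\log Z_t$ is. If $\mathrm{bd}(B_t)\subset\Delta$, it does not involve $y$ at all. Otherwise $B_t\subset\Gamma$, and with $u=x_{B_t}$ we have $f_t=b'u-\frac12u'Ju$. For fixed $i$, the matrix $J$ is a principal submatrix of the positive definite matrix $K(i)$ of $q$, and $b$ is affine in the other continuous coordinates. Thus
$$\log Z_t=\tfrac12b'J^{-1}b-\tfrac12\log\det\{J/(2\pi)\}$$
is quadratic. □

**4. A distribution on a path.** Let $(\alpha_1,\dots,\alpha_n)$, $n\ge2$, be a path of distinct vertices in $G$, with vertex set $W$. Write $x_j$ for $x_{\alpha_j}$, put $x_0=0$, and define
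$$p(x)=\mathrm{const}\times p^0_{V\setminus W}(x_{V\setminus W})\exp\Big\{-c\sum_{j=1}^n(x_j-x_{j-1})^2\Big\},\qquad c=n!\,\log2.\tag{4.1}$$
This describes a Gaussian random walk that is restricted to the permitted integers at the discrete vertices. The variables off the path are independent of $X_W$. The value of $c$ is chosen for the sake of (a) below.

LEMMA 4.1. *Formula* (4.1) *defines a distribution $P\in\mathscr M(G)$ with the following properties.*

(a) *All cell probabilities are rational.*

(b) *$X_1$ and $X_n$ are dependent.*

(c) *If $W\cap\Delta=\{\alpha_1\}$, then $X_n$ is not Gaussian.*

PROOF. On $\mathbb R^n$, the exponential in (4.1) is proportional to the density of a random walk started at $0$ with independent $N(0,1/(2c))$ steps. Let $t_1<\dots<t_s$ be the positions of the discrete vertices on the path, and put $t_0=0$. Integrating out the continuous coordinates leaves a constant multiple of the density of the walk at these times, that is, of
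$$\prod_{l=1}^s2^{-n!\,(x_{t_l}-x_{t_{l-1}})^2/(t_l-t_{l-1})}.$$
All the exponents are integers and there are finitely many cells. So (4.1) can be normalized, and (a) holds. Each term of $\log p$ is quadratic and involves at most one vertex or one edge, so $P\in\mathscr M(G)$ by Lemma 2.1.

For (b), write
$$p_W(x_W)=\prod_{j=1}^nw_j(x_j)\prod_{j=2}^n\exp(2c\,x_{j-1}x_j),$$
with each $w_j$ positive and even. By symmetry $EX_1=0$. To find the sign of $E(X_1X_n)$, expand each exponential in its power series. We may integrate term by term, since the absolute values of the terms sum to the integrand evaluated at $(|x_1|,\dots,|x_n|)$, whose integral is at most $2^nE|X_1X_n|<\infty$. Each term contributes a positive multiple of a product
$$\prod_{j=1}^n\int x_j^{e_j}w_j(x_j)\,dx_j,$$
which is zero if some $e_j$ is odd and positive otherwise. Taking the linear term from every exponential gives $e_1=\dots=e_n=2$. Hence $E(X_1X_n)>0$, and (b) follows.

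In case (c), the increment $X_n-X_1$ is Gaussian and independent of $X_1$. If $X_n$ were Gaussian, division of moment generating functions would give $Ee^{\theta X_1}=\exp(a\theta+b\theta^2/2)$, with $b=\operatorname{Var}X_1>0$. Then $X_1$ would be a nondegenerate Gaussian variable, although it takes finitely many values. □

LEMMA 4.2. *If $P\in\mathscr M(G)$ has rational cell probabilities, there is a finite sample for which $\hat P$ exists and equals $P$.*

PROOF. Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $X_\Gamma$ in cell $i$, and choose a positive integer $N$ for which all $Np_\Delta(i)$ are integers. For each $i$ and each $\varepsilon\in\{-1,1\}^\Gamma$, put $Np_\Delta(i)$ copies of
$$(i,\ \mu_i+\Sigma_i^{1/2}\varepsilon)$$
in the sample. A uniformly chosen sign vector has mean zero and identity covariance. The sample therefore has the same cell probabilities, cell means and cell covariances as $P$, and the sample average of any quadratic function equals its expectation under $P$. In particular, the average log-likelihood of $q\in\mathscr M(G)$ is $E_P\log q$. By Jensen's inequality this has its unique maximum at $q=p$. □

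**5. The collapsibility theorem.** We can now prove Theorem 5.4 of Frydenberg (1990), keeping his numbering of the conditions.

THEOREM 5.1. *In the setting of Section 1, let $A\subset V$ and $B=V\setminus A$. The following six conditions are equivalent.*

(i) $\mathscr M(G)_A=\mathscr M(G_A)$.

(ii) *$B$ is a strong and simplicial collection.*

(iii) (a) *For all $A_1,A_2\subset A$ and $C\subset V$, the relation $A_1\perp A_2\mid C\ [\mathscr M(G)]$ implies $A_1\perp A_2\mid C\cap A\ [\mathscr M(G)]$; and* (b) $\Delta\cap B\perp\Gamma\cap A\mid\Delta\cap A\ [\mathscr M(G)]$.

(iv) $\mathscr M(G)=\mathscr M(G;A,B)$.

(v) *$X_A$ is a cut in $\mathscr M(G)$.*

(vi) *For every sample for which $\hat P$ exists, $\hat P_{[A]}$ exists and equals the marginal $\hat P_A$.*

PROOF. We first derive all the other conditions from (ii).

(ii) ⇒ (iv). We use (3.2) and Lemmas 2.1 and 3.1. If $m\in\mathscr M(G_A)$ and $r\in\mathscr C$, then $\log m+\log r\in\mathscr L$, so $mr\in\mathscr M(G)$. If $p\in\mathscr M(G)$, then $p^A\in\mathscr C$ and $\log p_A=\log p-\log p^A\in\mathscr L$, so $p_A\in\mathscr M(G_A)$ and $p\in\mathscr M(G;A,B)$.

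(iv) ⇒ (i), (v), (vi). The density $mr$ in (3.2) has marginal $m$ and conditional $r$, and these range independently over $\mathscr M(G_A)$ and $\mathscr C$. This gives (i) and (v). The likelihood of $mr$ is the marginal likelihood of $m$ times a positive factor that depends only on $r$. If $\hat p$ maximizes the product, then $\hat p_A$ maximizes the first factor, which is (vi).

(ii) ⇒ (iii). Suppose $A_1\perp A_2\mid C\ [\mathscr M(G)]$ with $A_1,A_2\subset A$, and let $p\in\mathscr M(G)$. By (i), which is now available, and (2.4), the density $p_Ap^0_B$ belongs to $\mathscr M(G)$ and so satisfies this independence. Under that density $X_B$ is independent of $X_A$, so $C\cap B$ may be dropped from the conditioning set. The resulting statement concerns only $p_A$, and (a) follows. For (b), a path from a discrete vertex of $B_t$ to $A$ must meet $\mathrm{bd}(B_t)$, which lies in $\Delta\cap A$ because $B$ is a strong collection. Thus $\Delta\cap A$ separates $\Delta\cap B$ and $\Gamma\cap A$.

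(v) ⇒ (i). For $p\in\mathscr M(G)$, the cut property gives $p_Ap^0_B\in\mathscr M(G)$, so $p_A\in\mathscr M(G_A)$ by (2.4). The inclusion $\mathscr M(G_A)\subset\mathscr M(G)_A$ always holds, again by (2.4).

It remains to show that if (ii) fails, then (i), (iii) and (vi) fail. There are two ways in which a component $B_t$ can violate (ii).

*The boundary of $B_t$ contains nonadjacent vertices $\alpha$ and $\beta$.* Join them by a path with interior in $B_t$, and take $P$ from (4.1). The set $A\setminus\{\alpha,\beta\}$ lies off the path, so conditioning on it does not change the distribution of $X_W$. By Lemma 4.1(b), $\alpha\perp\beta\mid A\setminus\{\alpha,\beta\}$ is false under $P$. Hence $P_A\notin\mathscr M(G_A)$. Since $\alpha\perp\beta\mid V\setminus\{\alpha,\beta\}\ [\mathscr M(G)]$, condition (iii)(a) fails as well.

*The component $B_t$ contains a discrete vertex and its boundary contains a continuous vertex $\gamma$.* Follow a path in $B_t\cup\{\gamma\}$ from the former to $\gamma$, and keep only the part beginning at its last discrete vertex $\delta$. Take $P$ from (4.1) for this path. Now $\Delta\cap A$ lies off the path. By Lemma 4.1(b), $X_\delta$ and $X_\gamma$ are dependent given $X_{\Delta\cap A}$, so (iii)(b) fails. By Lemma 4.1(c), $X_\gamma$ is not Gaussian given $X_{\Delta\cap A}$, so again $P_A\notin\mathscr M(G_A)$.

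In both cases (i) and (iii) fail. Finally, Lemmas 4.1(a) and 4.2 provide a sample with $\hat P=P$. For this sample $\hat P_A$ lies outside $\mathscr M(G_A)$, so (vi) fails too. □

The same proof gives the theorem for the *homogeneous* models, in which every CG-density involved has $K(i)$ free of $i$. One adds to the definition of a quadratic function that its second-degree part does not depend on $i$. The operators $R_S$ preserve this property, and both $\log p^0$ and the logarithm of (4.1) have it. In Lemma 3.1 the matrix $J$ and the linear part of $b$ are then free of $i$, and hence so is the second-degree part of $\log Z_t$. The remaining steps are unchanged.

Markov perfectness, Theorem 2.3 of Frydenberg (1990), is also a by-product. If $A_1$, $A_2$ and $C$ are disjoint and some path from $A_1$ to $A_2$ avoids $C$, then by Lemma 4.1(b) the distribution (4.1) for that path violates $A_1\perp A_2\mid C$.
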